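\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cc}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\tr}{tr}

\title{Maximal codebooks derived from generalised bent functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yan, Wu and Zhao constructed $((p+1)Q^2,Q^2)$ codebooks with maximum correlation $1/Q$, where $p$ is the smallest prime factor of $Q$. We ask whether such a codebook has room for one more codeword. The answer depends on phases that have no effect on its parameters. For every $Q$ and almost all phases, no codeword can be added. For prime $Q\ge5$, an explicit choice over the original alphabet has the same property, although another choice leaves room for $Q^4-Q^3$ more codewords. More generally, the mutually unbiased bases of a net, with generic phases, have a common unbiased vector if and only if the net has a transversal. We also show that the smallest strongly unextendible set of mutually unbiased bases has exactly three members in every even dimension that is a square or twice a square, and so in every dimension $2^k$.

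{\bf Keywords}: codebook, generalised bent function, mutually unbiased bases, net, transversal.
\end{abstract}

\section{Introduction}

A set $\cc$ of $N$ unit vectors in $\C^K$ is called an $(N,K)$ codebook. The interference between its codewords is measured by
\[
I_{\max}(\cc)=\max\{|\langle \mathbf c,\mathbf c'\rangle|:\mathbf c,\mathbf c'\in\cc,\ \mathbf c\ne\mathbf c'\},
\]
which for $N>K$ is at least the Welch bound $\sqrt{(N-K)/((N-1)K)}$ \cite{Welch}. We call $\cc$ \emph{maximal} if adjoining any further unit vector increases $I_{\max}$. A maximal codebook need not be a largest one with its length and correlation.

Let $Q>1$ have smallest prime factor $p$, let $\xi$ be a primitive $Q$-th root of unity, and let $\pi,\sigma$ be permutations of $\Z_Q$. Given numbers $t_{a,b,i}$ on the unit circle $\T$, put
\begin{equation}\label{def}
\mathbf c_{a,b,u}=\frac1Q\left(t_{a,b,i}\,\xi^{\,j(a\pi(i)+b)+u\sigma(i)}\right)_{i,j\in\Z_Q},
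\qquad 0\le a<p,\quad b,u\in\Z_Q .
\end{equation}
Let $\cc_t$ consist of these vectors and the standard basis of $\C^{Q^2}$. The codebook $\cc_1$, with all phases equal to $1$, is the first construction of Wang, Yan, Wu and Zhao \cite{WYWZ}. It comes from the generalised bent functions $x_2\Omega(x_1)+\Theta(x_1)$ of Kumar, Scholtz and Welch \cite{KSW}, and the phases $t$ restore the freedom in the arbitrary function $\Theta$. Every $\cc_t$ is a $((p+1)Q^2,Q^2)$ codebook with $I_{\max}=1/Q$, so it approaches the Welch bound as $p$ grows. The construction stops at $a=p-1$ because differences of slopes must be units. Does only the formula stop there, or is there no room for another codeword of any form?

Two orthonormal bases of $\C^K$ are \emph{mutually unbiased} if all inner products between them have modulus $K^{-1/2}$. The codebook $\cc_t$ is a union of $p+1$ such bases, and a set of such bases whose union is maximal is called \emph{strongly unextendible}. Complete sets of $K+1$ bases \cite{WF} are examples. Small unextendible sets in low dimensions were studied in \cite{BSTW,MBGW,GMMP}, and according to \cite{CT} every triple in dimension six is strongly unextendible. Sz\'ant\'o \cite{Sz} gave an infinite family of incomplete strongly unextendible sets. The smallest published family known to us is that of Jedwab and Yen \cite{JY}, with $K/2+1$ bases for $K=4^h$. At least three bases are always needed, since any two orthonormal bases have a common unbiased vector \cite{BEP,Cho}.

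In this paper we prove that $\cc_t$ is maximal for every $Q$ and almost every $t$. The proof determines all vectors unbiased to the bases of an arbitrary net with generic phases. It rests on a dimension bound for the set of vectors with prescribed moduli in two unbiased bases. The method also gives strongly unextendible triples whenever $K$ is even and is a square or twice a square. For prime $Q\ge5$ we obtain maximal codebooks without enlarging the alphabet, and we determine when the original codebook $\cc_1$ accepts another codeword over roots of unity. Table~\ref{tab} compares the parameters.

\begin{table}[!htbp]
\caption{\small Infinite families of maximal codebooks with $I_{\max}=K^{-1/2}$}
\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
References & Length $K$ & Number of bases $N/K$ & Constraints\\ \hline
\cite{WF} & $q$ & $q+1$ & $q$ a prime power\\ \hline
\cite{Sz} & $q^2$ & $q^2-q+2$ & $q\equiv3\pmod 4$ prime\\ \hline
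\cite{JY} & $4^h$ & $2^{2h-1}+1$ & $h\ge1$\\ \hline
Theorem \ref{main} & $Q^2$ & $p+1$ & $Q>1$\\ \hline
Theorem \ref{triple} & $4n^2$ or $2n^2$ & $3$ & $n\ge1$\\ \hline
Theorem \ref{explicit} & $Q^2$ & $Q+1$ & $Q\ge5$ prime, alphabet of \cite{WYWZ}\\ \hline
\end{tabular}
\end{table}

Section 2 collects the facts we need about nets and dimension. Section 3 treats arbitrary $Q$, and Section 4 treats prime $Q$. Section 5 says what remains open.

\section{Preliminaries}

Inner products are linear in the first argument. A unit vector of $\C^K$ is \emph{unbiased} to a basis if its inner products with that basis all have modulus $K^{-1/2}$. By Parseval's identity, this holds as soon as they all have modulus at most $K^{-1/2}$. Hence a union of two or more mutually unbiased bases is maximal if and only if no unit vector is unbiased to all of them.

A \emph{net} of order $n$ with $r$ classes is a set $P$ of $n^2$ points with $r$ partitions into lines of size $n$, such that lines of different classes meet in exactly one point. A \emph{transversal} is a set meeting every line exactly once. An $n\times n$ unitary matrix is \emph{flat} if all its entries have modulus $n^{-1/2}$.

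We recall the construction of Wocjan and Beth \cite{WB}, with phases inserted. Let $(\ee_z)_{z\in P}$ be an orthonormal basis of $\C^{n^2}$. Choose for each line $L$ a flat unitary matrix $U_L$ with columns indexed by $L$, and for each class $c$ a function $t_c:P\to\T$. The vectors
\begin{equation}\label{netbasis}
\sum_{z\in L}t_c(z)\overline{U_L(u,z)}\,\ee_z\qquad(L\text{ in class }c,\ 1\le u\le n)
\end{equation}
form an orthonormal basis for each $c$. These bases are mutually unbiased, because supports from different classes meet once. A unit vector $\sum_z\psi(z)\ee_z$ is unbiased to all of them exactly when
\begin{equation}\label{unb}
\text{every entry of }U_L\big((\overline{t_c}\,\psi)|_L\big)\text{ has modulus }1/n
\end{equation}
for each class $c$ and each line $L$ of that class. This implies
\begin{equation}\label{mass}
\sum_{z\in L}|\psi(z)|^2=1/n\qquad\text{for every line }L.
\end{equation}

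Let $\mathcal N_Q$ be the net on $\Z_Q^2$ consisting of the vertical lines $x=b$ and the lines $y=ax+b$ with $0\le a<p$. It has $p+1$ classes.

\begin{lem}\label{isnet}
The codebook $\cc_t$ has the form \eqref{netbasis} for $\mathcal N_Q$. The matrices $U_L$ have algebraic entries and do not depend on $t$. The vertical class has phases $1$, and the class of slope $a$ has phase $t_{a,b,i}$ at $(\pi(i),a\pi(i)+b)$.
\end{lem}
\begin{proof}
Let $\ee_{(x,y)}$ have $(i,j)$ entry $Q^{-1/2}\xi^{jy}$ if $\pi(i)=x$, and $0$ otherwise. These vectors are orthonormal. The standard basis vector at $(i,j)$ is $Q^{-1/2}\sum_y\xi^{-jy}\ee_{(\pi(i),y)}$, and
\[
\mathbf c_{a,b,u}=Q^{-1/2}\sum_i t_{a,b,i}\,\xi^{u\sigma(i)}\,\ee_{(\pi(i),a\pi(i)+b)}.\qedhere
\]
\end{proof}

The next lemma is known. The cases $p=2,3$ go back to Euler and P\'olya, and the argument below is the standard solution of Problem 2 of the 2019 USA Team Selection Test.

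\begin{lem}\label{notrans}
The net $\mathcal N_Q$ has no transversal.
\end{lem}
\begin{proof}
A transversal is the graph of a function $g$ such that $g(x)-ax$ permutes $\Z_Q$ for $0\le a<p$. Sum the identity
\[
\sum_{a=0}^{p-1}(-1)^a\binom{p-1}{a}(g(x)-ax)^{p-1}=(p-1)!\,x^{p-1}
\]
over $x\in\Z_Q$. The left side gives $0$, so $\sum_x x^{p-1}\equiv0\pmod Q$. Put $\Sigma_e=\sum_{x=0}^{p^e-1}x^{p-1}$. If $p^e$ exactly divides $Q$, it follows that $p^e\mid\Sigma_e$.

However, $\Sigma_e\equiv-p^{e-1}\pmod{p^e}$ for all $e\ge1$. This is immediate for $p=2$. For odd $p$ we have $\Sigma_1\equiv-1\pmod p$, and expanding $(x+yp^e)^{p-1}$ gives $\Sigma_{e+1}\equiv p\Sigma_e\pmod{p^{e+1}}$.
\end{proof}

We use the following standard facts about semialgebraic sets \cite[Chapters 2 and 9]{BCR}. A set of dimension $d$ in $\mathbb R^M$ contains a smooth $d$-manifold, and its Zariski closure in $\C^M$ has complex dimension $d$. If $\Phi$ is a continuous semialgebraic map on $X$, then $\Phi(X)$ is semialgebraic, and it is defined over the real algebraic numbers when $X$ and $\Phi$ are. If all nonempty fibres have dimension at most $d$, then $\dim X\le\dim\Phi(X)+d$. If they all have dimension at least $d$, the reverse inequality holds.

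\begin{lem}\label{poly}
A semialgebraic set $X\subseteq\T^M$ of dimension less than $M$ lies in the zero set of a nonzero polynomial $R\in\C[t_1,\dots,t_M]$. If $X$ is defined over the real algebraic numbers, $R$ may be taken to have algebraic coefficients.
\end{lem}
\begin{proof}
Write $X$ as a finite union of nonempty sets $\{t\in\T^M:f=0,\ g_1>0,\dots,g_m>0\}$, using polynomials in the real and imaginary parts. None of these sets is open, so no $f$ vanishes on all of $\T^M$. Substituting $\overline{t_i}=t_i^{-1}$ turns each $f$ into a nonzero Laurent polynomial. Multiply these and clear denominators.
\end{proof}

\begin{lem}[Connectedness theorem, {\cite[Theorem 3.3.3]{Laz}}]\label{conn}
Let $V$ be an irreducible closed subvariety of a complex projective space, and let $\Lambda$ be any linear subspace of codimension less than $\dim V$. Then $V\cap\Lambda$ is connected.
\end{lem}

\section{The first construction of maximal codebooks}

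An unbiased vector must satisfy more equations than it has coordinates, but those equations might be highly dependent. The following theorem limits the dependence. Passing to complex solutions at infinity and applying an uncertainty principle is the method of Haagerup's finiteness theorem for Fourier matrices of prime order \cite{Haa}. For general matrices there can be solutions at infinity, and we use their connectedness instead.

\begin{thm}\label{pauli}
Let $U$ be a flat unitary matrix of order $n$, and let $S$ be a set of $s$ column indices.
\begin{enumerate}
\item[(1)] The vectors $w$ supported in $S$ for which the entries of $Uw$ have prescribed nonzero moduli form a set of real dimension at most $s$.
\item[(2)] If $s\ge2$, the vectors $w$ with support $S$ for which the entries of both $w$ and $Uw$ have prescribed moduli form a set of real dimension at most $s/2$.
\end{enumerate}
\end{thm}
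\begin{proof}
(1) Let $W$ be the tangent space at $w$ of a manifold in the set. For $\dot w\in W$, every quotient $(U\dot w)_j/(Uw)_j$ is purely imaginary. Thus $W\cap\sqrt{-1}\,W=0$. Both spaces lie in $\C^S$, so $\dim_{\mathbb R}W\le s$.

(2) Let $X$ be the set, given by $|w_i|^2=\rho_i$ and $|(Uw)_j|^2=\eta_j$, and scale so that $\sum\rho_i=1$. Suppose that $k=\dim X>s/2$. Then $k\ge2$ and $s\le2k-1$.

The set $Y=\{ww^*:w\in X\}$ has dimension $k-1$. It lies in the real affine space of Hermitian $S\times S$ matrices of trace one, whose complexification is the chart $\tr M\ne0$ of $\mathbb P(\C^{S\times S})$. So the projective Zariski closure of $Y$ has an irreducible component $V$ of complex dimension $k-1$. Since $Y\cap V$ is Zariski dense in $V$, the involution $M\mapsto M^*$ preserves $V$. Each point of $V$ is represented by a rank-one matrix $M=xy^*$ satisfying
\[
M_{ii}=\rho_i\tr M,\qquad (UMU^*)_{jj}=\eta_j\tr M,
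\]
where vectors and matrices are extended by zero outside $S$.

The hyperplane section $D=V\cap\{\tr M=0\}$ is nonempty, and all its irreducible components have dimension $k-2$. For a component $Z$, let $e=e(Z)$ and $f=f(Z)$ be the dimensions of the spans of the vectors $x$ and of the vectors $y$, respectively, as $[xy^*]$ runs through $Z$. Then $k-2\le(e-1)+(f-1)$, that is,
\begin{equation}\label{lower}
e+f\ge k.
\end{equation}

On $Z$ we have $x_i\overline{y_i}=0$ and $(Ux)_j\overline{(Uy)_j}=0$. By irreducibility, one factor of each product vanishes throughout $Z$. Hence there are $A\subseteq S$ and $B\subseteq\{1,\dots,n\}$ such that, throughout $Z$, the vectors $x$ and $Ux$ are supported in $A$ and $B$, while $y$ and $Uy$ are supported in their complements. The $B\times A$ submatrix of $U$ is an isometry on the span of the vectors $x$. Its squared Frobenius norm $|A||B|/n$ is therefore at least $e$, as in \cite{DS}. The same applies to $y$, and the Cauchy--Schwarz inequality gives
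\begin{equation}\label{upper}
\sqrt e+\sqrt f\le\frac{\sqrt{|A||B|}+\sqrt{(s-|A|)(n-|B|)}}{\sqrt n}\le\sqrt s.
\end{equation}
If $\min(e,f)\ge(k-1)/2$, then \eqref{lower} gives $4ef\ge k^2-1$. By \eqref{upper} we would have $s\ge k+\sqrt{k^2-1}>2k-1$, which is false. Consequently
\[
1\le\min(e,f)\le k/2-1 .
\]
In particular $k\ge4$, and $e\ne f$ by \eqref{lower}.

Let $D_1$ be the union of the components with $e<f$, and $D_2$ the union of those with $e>f$. The involution exchanges $D_1$ and $D_2$, so both are nonempty. For components $Z_1$ of $D_1$ and $Z_2$ of $D_2$,
\[
\dim(Z_1\cap Z_2)\le e(Z_1)+f(Z_2)-2\le k-4.
\]
A general linear subspace $\Lambda$ of codimension $k-3$ therefore misses $D_1\cap D_2$ and meets both $D_1$ and $D_2$. Thus $D\cap\Lambda$ is disconnected. But it is the section of $V$ by a linear subspace of codimension at most $k-2<\dim V$, contrary to Lemma~\ref{conn}.
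\end{proof}

Equality holds in (2) for the Fourier matrix of order $4$ and the vectors $(\alpha,\beta,\alpha,-\beta)$ with $\alpha,\beta\in\T$. The constant $1/2$ is just what the next proof requires.

\begin{thm}\label{net}
Fix a net of order $n\ge2$ with classes $1,\dots,r$, where $r\ge3$, and fix the flat unitary matrices $U_L$. There is a nonzero polynomial $R$ in $2n^2$ variables with the following property. Whenever $R(t_2/t_1,t_3/t_1)\ne0$, the unit vectors unbiased to all the bases \eqref{netbasis} are exactly those whose coordinates have modulus $n^{-1/2}$ on a transversal and vanish elsewhere. If the $U_L$ have algebraic entries, $R$ may be taken to have algebraic coefficients.
\end{thm}
\begin{proof}
The vectors described satisfy \eqref{unb} for all phases. Conversely, let $\psi$ satisfy \eqref{unb}, and put
\[
S=\{z\in P:0<|\psi(z)|^2<1/n\}.
\]
If $S$ is empty, then $\psi$ has the stated form by \eqref{mass}. Otherwise \eqref{mass} shows that a line meeting $S$ contains at least two points of $S$ and no other point of the support of $\psi$.

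Fix a nonempty set $S$ which no line meets exactly once, and put $s=|S|$. Let $X_S$ be the set of triples $(w_1,w_2,w_3)$ of vectors with support $S$ such that $|w_1|=|w_2|=|w_3|$ pointwise and, for $c=1,2,3$ and each line $L$ of class $c$ meeting $S$, all entries of $U_L(w_c|_L)$ have modulus $1/n$.

Apply Theorem~\ref{pauli} line by line. By (1), the possible vectors $w_1$ form a set of dimension at most $s$. Once $w_1$ is fixed, (2) confines each of $w_2,w_3$ to a set of dimension at most $s/2$. Thus $\dim X_S\le2s$. The map
\[
\Phi:X_S\to\T^S\times\T^S,\qquad \Phi(w_1,w_2,w_3)=(w_1/w_2,\ w_1/w_3),
\]
is unchanged when all three vectors are multiplied by a common phase. Its nonempty fibres contain circles, so $\dim\Phi(X_S)\le2s-1$. By Lemma~\ref{poly}, a nonzero polynomial $R_S$ vanishes on $\Phi(X_S)$. Its coefficients can be chosen algebraic if the entries of the $U_L$ are.

If $\psi$ gives rise to $S$, the restrictions $w_c=(\overline{t_c}\,\psi)|_S$ form a point of $X_S$ with image $(t_2/t_1,t_3/t_1)|_S$. The product of the finitely many $R_S$ is therefore the required polynomial.
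\end{proof}

\begin{thm}\label{main}
Let $Q>1$ and let $\pi,\sigma$ be any permutations of $\Z_Q$. Then $\cc_t$ is a $((p+1)Q^2,Q^2)$ codebook with $I_{\max}=1/Q$, and it is maximal in each of the following cases:
\begin{enumerate}
\item[(1)] for all $t$ in an open subset of $\T^{pQ^2}$ of full measure;
\item[(2)] for all but a proportion $O_Q(1/h)$ of the choices of $t$ among the $h$-th roots of unity;
\item[(3)] when the $2Q^2$ phases $t_{0,b,i},t_{1,b,i}$ are the numbers $\exp(\sqrt{-q})$ for $2Q^2$ distinct primes $q$, and the other phases are arbitrary.
\end{enumerate}
\end{thm}
\begin{proof}
The parameters follow from Lemma~\ref{isnet}. In Theorem~\ref{net}, take the vertical class and the slopes $0,1$ as classes $1,2,3$. By Lemma~\ref{notrans}, $\cc_t$ is maximal unless the phases $t_{0,b,i},t_{1,b,i}$ are a zero of a fixed nonzero polynomial $R$ with algebraic coefficients. This proves (1). Among $h$-th roots of unity, the proportion of zeros is at most $(\deg R)/h$ by the Schwartz--Zippel lemma, which proves (2). The numbers $\sqrt{-q}$ are linearly independent over $\mathbb Q$, so their exponentials are algebraically independent by the Lindemann--Weierstrass theorem. This proves (3).
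\end{proof}

For even $Q$ these codebooks consist of three bases. Placing a copy of $\C^2$ at each point of the net gives further lengths with this property, including the odd powers of two.

\begin{thm}\label{triple}
If $K=4n^2$ or $K=2n^2$ with $n\ge1$, then $\C^K$ has three mutually unbiased bases whose union is a maximal codebook.
\end{thm}
\begin{proof}
For $K=4n^2$ apply Theorem~\ref{main} with $Q=2n$. Let $K=2n^2$. The eigenbases $B_1,B_2,B_3$ of the Pauli matrices are mutually unbiased in $\C^2$ and have no common unbiased vector, so we may assume $n\ge2$. Take any net of order $n$ with three classes, and flat unitary matrices $U_L$. For phases $t(z,\mathbf b)$, the vectors
\[
\sum_{z\in L}t(z,\mathbf b)\overline{U_L(u,z)}\;\ee_z\otimes\mathbf b
\qquad(L\text{ in class }c,\ \mathbf b\in B_c,\ 1\le u\le n)
\]
form three mutually unbiased bases.

Suppose that $\psi=\sum_z\ee_z\otimes\psi_z$ is unbiased to them, and rescale it so that all its inner products with them have modulus $n^{-1/2}$. Call $|\langle\psi_z,\mathbf b\rangle|^2$ the \emph{mass} of $(z,\mathbf b)$. For fixed $\mathbf b\in B_c$, the masses along each line of class $c$ sum to $1$. Fix the set $F$ of pairs of nonzero mass, and let $F_1$ consist of those with $\mathbf b\in B_1$. A pair has mass $1$ exactly when it is the only pair of $F$ on its line with that $\mathbf b$. Thus $F$ determines the number $m_z$ of vectors $\mathbf b\in B_2\cup B_3$ whose mass at $z$ lies strictly between $0$ and $1$.

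We claim that $m_z\ge2$ if $\psi_z\ne0$. Otherwise one of $B_2,B_3$ has both masses in $\{0,1\}$. If they are $0$ and $1$, the other basis has both masses $1/2$, a contradiction. If both are $1$, then $\|\psi_z\|^2=2$. No mass exceeds $1$, so all six masses equal $1$, which is impossible for the Pauli bases.

Let $X_F$ be the set of pairs $(\psi,w)$ with this $F$ that arise for some $t$, where $w(z,\mathbf b)=\overline{t(z,\mathbf b)}\langle\psi_z,\mathbf b\rangle$ on $F$. It is semialgebraic, and we bound its dimension in three steps.

(1) The restriction $w|_{F_1}$ has at most $|F_1|$ dimensions of freedom, by Theorem~\ref{pauli}(1).

(2) Fix this restriction, and with it the masses in $B_1$. Each nonzero $\psi_z$ then has at most two dimensions of freedom. If $m_z<4$, one mass in $B_2$ or $B_3$ is prescribed, hence so is the other mass in that basis. Then only one dimension remains: this is clear if $\psi_z$ is a multiple of a vector of $B_1$, and follows from Theorem~\ref{pauli}(2) otherwise. By the claim, $\psi$ has at most $\frac12\sum_z m_z$ dimensions of freedom.

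(3) Fix $\psi$ as well. By Theorem~\ref{pauli}(2), the rest of $w$ has at most $|F|-|F_1|-\frac12\sum_z m_z$ dimensions of freedom. Here each pair of mass $1$ contributes one dimension.

Thus $\dim X_F\le|F|$. The phases $t|_F$ are determined by $(\psi,w)$, and they are unchanged when $\psi$ and $w$ are multiplied by a common phase. They therefore lie in a subset of $\T^F$ of dimension less than $|F|$. There are finitely many $F$, so for almost all $t$ there is no unbiased vector.
\end{proof}

\section{The second construction of maximal codebooks}

In this section $Q=p\ge5$ is prime and
\[
t_{a,b,i}=\xi^{\Theta_{a,b}(i)},\qquad\Theta_{a,b}:\Z_p\to\Z_p,
\]
so the alphabet is that of \cite{WYWZ}. We replace the dimension count by a congruence.

Extend the $p$-adic valuation to a real-valued valuation $v$ of $\C$, scaled so that $v(p)=2p-2$, and let $\OO=\{z:v(z)\ge0\}$. For a root of unity $\zeta\ne1$, we have $v(\zeta-1)=2/p^{e-1}$ if $\zeta$ has order $p^e$, and $v(\zeta-1)=0$ otherwise. In particular, $v(\zeta-1)\ge1$ forces $\zeta^p=1$.

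A function $x:\Z_p\to\T$ is \emph{biunimodular} if its unitary Fourier transform also takes values in $\T$. Equivalently, $\sum_kx(k+m)/x(k)=0$ for all $m\ne0$. The next lemma refines the reduction modulo a prime above $p$ used by Bir\'o \cite{Biro} for a related problem. For $p$-th roots of unity, part (3) is the known theorem that planar functions on $\Z_p$ are quadratic (see \cite{Gluck}).

\begin{lem}\label{val}
Let $x$ be biunimodular. Then $x(k)/x(0)=\sum_{j=0}^{p-1}c_jk^j$ for $0\le k<p$, where $c_0=1$ and $v(c_j)\ge j$. Consequently:
\begin{enumerate}
\item[(1)] $v(x(k)/x(k')-1)\ge1$ for all $k,k'$;
\item[(2)] $v\big(\sum_kx(k)/x(0)\big)\ge p-1$;
\item[(3)] if all $x(k)/x(0)$ are roots of unity, then $x(k)=x(0)\xi^{f(k)}$ for a polynomial $f$ of degree two over $\Z_p$.
\end{enumerate}
\end{lem}
\begin{proof}
Rescale $x$ and $1/x$ separately so that each takes values in $\OO$ and has a unit value. Their product is then a constant $\lambda\in\OO$. Let $c(z)=\sum c_jz^j$ and $d(z)=\sum d_jz^j$ be their interpolating polynomials of degree less than $p$ at $0,\dots,p-1$. Differences of the nodes are units, so both polynomials lie in $\OO[z]$, and each has a unit coefficient. Put
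\[
\mu=\min_{1\le j<p}\frac{\min(v(c_j),v(d_j))}{j},
\]
and suppose that $\mu<1$. Let $j_1,j_2\ge0$ be the largest indices with $v(c_{j_1})=\mu j_1$ and $v(d_{j_2})=\mu j_2$. They exist because of the unit coefficients, which must be $c_0,d_0$ if $\mu>0$. Put $J=j_1+j_2$. Then $1\le J\le2p-2$. Among the products $c_id_j$ with $i+j\ge J$, the product $c_{j_1}d_{j_2}$ has valuation $\mu J<v(p)$, and all others have strictly larger valuation.

If $J<p$, consider the remainder of $c(z)d(z)$ modulo $z^p-z$. Its values at the nodes are congruent to $\lambda$ modulo $p\OO$, so its coefficient of $z^J$ lies in $p\OO$. But that coefficient is the sum of the $c_id_j$ with $i+j\in\{J,J+p-1\}$, and has valuation $\mu J$. This is a contradiction.

If $J\ge p$, consider $\sum_{k=0}^{p-1}c(k+z)d(k)$. By biunimodularity its values at the nodes lie in $p\OO$, and hence so do its coefficients. For $m=J-p+1$, the coefficient of $z^m$ is
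\[
\sum_{i\ge m}\sum_j\binom im c_id_j\sum_{k=0}^{p-1}k^{i+j-m}.
\]
Modulo $p$, the inner sum is $-1$ if its exponent is a positive multiple of $p-1$, and $0$ otherwise. Only terms with $i+j\ge J$ survive. Since $m\le j_1<p$, the product $c_{j_1}d_{j_2}$ occurs with a unit multiplier. The coefficient has valuation $\mu J$, again a contradiction.

Therefore $\mu\ge1$ and $c_0$ is a unit. Dividing by $c_0$ gives the expansion and (1). The sum in (2) is congruent to $-c_{p-1}$ modulo $p\OO$. Under the hypothesis of (3), part (1) gives $x(k)/x(0)=\xi^{f(k)}$. The polynomial $(c(z)-1)/(\xi-1)$ then has values in $\OO$ at the nodes, and its reduction modulo the maximal ideal interpolates $f$. Its coefficients of degree at least three have positive valuation, so $\deg f\le2$. An affine $f$ does not give a biunimodular function.
\end{proof}

Suppose that a unit vector $\mathbf g=\sum_z\psi(z)\ee_z$ can be added to $\cc_t$ without increasing $I_{\max}$. The net $\mathcal N_p$ is the whole affine plane. Summing \eqref{mass} over the lines through $z$ gives $1+p|\psi(z)|^2=(p+1)/p$, so $|\psi(z)|=1/p$. Put $\phi=\psi/\psi(0,0)$ and $\tau=\pi\circ\sigma^{-1}$. By \eqref{unb} and the proof of Lemma~\ref{isnet}, all the functions
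\begin{equation}\label{lines}
y\mapsto\phi(x,y),\qquad
k\mapsto\xi^{-\Theta_{a,b}(\sigma^{-1}(k))}\,\phi(\tau(k),a\tau(k)+b)
\end{equation}
are biunimodular. Every point is collinear with $(0,0)$, so Lemma~\ref{val}(1) gives
\begin{equation}\label{one}
v(\phi(z)-1)\ge1\qquad\text{for all }z\in\Z_p^2.
\end{equation}

\begin{thm}\label{explicit}
Let $p\ge5$ be prime and let $\pi,\sigma$ be arbitrary. If $\sum_{b,i}\Theta_{a,b}(i)\not\equiv0\pmod p$ for some $a$, then $\cc_t$ is a maximal $(p^3+p^2,p^2)$ codebook with $I_{\max}=1/p$.
\end{thm}
\begin{proof}
Suppose not, and take $\phi$ as above. Apply Lemma~\ref{val}(2) to each function in \eqref{lines}. The vertical lines partition the plane, and so do the lines of slope $a$. Subtracting the two totals shows that
\[
\Delta=\sum_{b,i}\big(\xi^{-\Theta_{a,b}(i)}-1\big)\,\phi(\pi(i),a\pi(i)+b)
\]
has valuation at least $p-1\ge4$. By \eqref{one}, however, $\Delta/(\xi-1)$ is congruent to $-\sum_{b,i}\Theta_{a,b}(i)$ modulo the maximal ideal of $\OO$. Hence $v(\Delta)=2$, a contradiction.
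\end{proof}

The hypothesis holds for all but a proportion $p^{-p}$ of the choices of $\Theta$. For example, it suffices to take $t_{0,0,0}=\xi$ and all other phases equal to $1$. When every phase is $1$, the permutations matter.

\begin{thm}\label{original}
Let $p\ge5$ be prime, and let $\cc_1$ be the codebook of \cite{WYWZ} with $Q=p$.
\begin{enumerate}
\item[(1)] If $\pi\circ\sigma^{-1}$ is affine, then $\cc_1$ lies in a $(p^4+p^2,p^2)$ codebook with the same alphabet and the same $I_{\max}$.
\item[(2)] Otherwise, adjoining any vector whose entries are roots of unity divided by $p$ increases $I_{\max}$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) We use the quadratic construction of \cite{WF}. Put $x=\pi(i)$ and let $\nu$ be a nonsquare modulo $p$. Up to scalar phases, the vectors \eqref{def} are those with $e=0$ in the family
\[
\frac1p\Big(\xi^{\,e(x^2+\nu j^2)+axj+bj+ux}\Big)_{x,j},\qquad a,e,b,u\in\Z_p .
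\]
Each pair $(a,e)$ gives an orthonormal basis. For distinct pairs, the difference of the quadratic forms has discriminant $(a-a')^2-4\nu(e-e')^2\ne0$. The corresponding Gauss sums have modulus $p$, so the bases are mutually unbiased.

(2) Suppose that such a vector $\mathbf g$ can be added. For each $i$, the function $j\mapsto p\,\mathbf g_{i,j}$ has Fourier transform $y\mapsto p\,\psi(\pi(i),y)$, so it is biunimodular. By Lemma~\ref{val}(3) and the evaluation of quadratic Gauss sums, this transform is a root of unity times $\xi^{\alpha y^2+\beta y}$ with $\alpha\ne0$. Together with \eqref{one}, this gives functions $\alpha,\beta,\gamma:\Z_p\to\Z_p$, with $\alpha$ nowhere zero, such that
\[
\phi(\tau(k),y)=\xi^{\alpha(k)y^2+\beta(k)y+\gamma(k)}.
\]
By \eqref{lines} and Lemma~\ref{val}(3), substituting $y=a\tau(k)+b$ makes the exponent quadratic in $k$, for all $a,b$. Taking second differences in $a$ and $b$, we find that $\alpha,\alpha\tau,\alpha\tau^2$ are represented by nonzero polynomials $A_0,A_1,A_2$ of degree at most two.

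As $p>4$, the identity $A_1^2=A_0A_2$ holds for the polynomials themselves. Write $A_1/A_0=G/H$ in lowest terms. Then $G^2\mid A_2$ and $H^2\mid A_0$, so $G$ and $H$ have degree at most one. Since $A_0$ has no root in $\Z_p$, the polynomial $H$ is constant. Thus $\tau$ is affine.
\end{proof}

\section{Concluding remarks}

The smallest prime factor of $Q$ marks the point at which the net behind the codebooks of \cite{WYWZ} loses its transversals. With generic phases, transversals are the only source of further codewords, so the codebooks are maximal. For even $Q$ this attains the least possible number of bases. For example, we obtain three bases in length $256$, where the family of \cite{JY} has $129$.

Two cases are not settled here. For composite $Q$, Theorem~\ref{main} uses roots of unity of large order, and we do not know whether $Q$-th roots suffice. For prime $Q$, we do not know whether Theorem~\ref{original}(2) holds for arbitrary complex vectors.

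\end{document}
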